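# Self-tuning of a one-dimensional cochlea converges for in-phase hair cell forces and has a sharp phase limit at weak damping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hair cells may hold the cochlea near an oscillatory instability by adjusting their activity until the local vibration reaches a set point. But all of these controllers act on the same fluid. Do they settle down together? We study this question in the linear, one-dimensional continuum form of the model of Momi et al., with slow feedback and band-limited noise. For an active force proportional to velocity, and set points comparable in shape to the passive response, we prove exponential convergence from every damped initial state to a unique profile. This profile approaches criticality everywhere as the set point is raised. For a general response kernel whose critical state has simple resonances and no undamped collective mode, a single loop gain decides the outcome. Below $2e-1$, tuning is locally stable uniformly up to criticality. Above $2e-1$, arbitrarily small ripples in activity grow to finite size sufficiently near criticality, although every mechanical mode is stable. In the limit of weak damping, first in the membrane and then at the oval window, this threshold becomes a limit of about $77^\circ$ on the phase between force and velocity.

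## Introduction

A healthy cochlea responds to faint sounds as though most of its friction had been removed. One explanation is that each segment of the basilar membrane (BM) is an active oscillator close to a Hopf bifurcation [1,2]. Since slightly too much activity produces spontaneous oscillation, something must regulate it.

For one oscillator the regulation is well understood. Camalet et al. proposed lowering the activity when the amplitude is large and raising it when the amplitude is small [1], and Moreau, Sontag and Arcak proved stability theorems for such rules [3]. In the cochlea, however, a change in one segment alters the pressure that drives all the others.

Momi et al. asked whether local feedback can nevertheless tune the whole organ [4]. They discovered extended modes, which many response kernels destabilize. For the remaining kernels they argued that the resonant modes decouple at low friction, and they demonstrated self-tuning numerically. Later work has explained the two kinds of modes analytically [5] and has examined stability with an untuned amplifier [6]. These later studies hold the activity fixed. To our knowledge, neither a convergence proof nor a stability criterion is available for the coupled tuning dynamics.

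Here we give both, for the continuum model. When the active force is proportional to velocity, the passivity of the fluid makes the feedback a contraction, however strong the coupling is (Theorem 1). For general kernels, we find that the segments do not decouple at low friction. The range of their interaction shrinks with the linewidth, but its total strength stays finite. Even when all mechanical modes are stable, this interaction can destabilize the feedback, and we find the exact threshold for stability that is uniform up to criticality (Theorem 2). At weak damping the threshold depends only on the phase of the hair cell force (Theorem 3).

## Results

We first describe the model, then treat the derivative kernel, and then turn to general kernels. The longer proofs are in the appendices.

### Wave equation and feedback rule

We use the model of Ref. [4] without discretizing it. With time dependence $e^{i\omega t}$, the scaled pressure $p$ and the displacement $h$ on $0\le x\le L$ obey

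$$
p''+Vp=0,\qquad V=\frac{\kappa\omega^2}{Z},\qquad h=\frac pZ, \tag{1}
$$

$$
Z(x,\omega)=\omega_p(x)^2-\omega^2+i\xi\omega+C(x)\,g(x,\omega). \tag{2}
$$

Here $\kappa>0$ is the fluid coupling, $\xi$ the passive friction, and $C$ the real activity strength. The passive resonance $\omega_p>0$ is any smooth function with $\omega_p'<0$. For a unit drive from the ear canal, the boundary conditions are

$$
p(L)=0,\qquad p'(0)=-b\,[p(0)+1],\qquad b=\frac{\mu\omega^2}{Z_{\rm ow}},\qquad Z_{\rm ow}=\omega_{\rm ow}^2-\omega^2+i\xi_{\rm ow}\omega, \tag{3}
$$

with $\mu,\omega_{\rm ow},\xi_{\rm ow}>0$.

The kernel $g$ is the transform of a real causal response. By symmetry, undamped modes can be sought in the quadrant $\mathcal Q=\{\operatorname{Re}\omega\ge0,\ \operatorname{Im}\omega\le0\}$. We assume that $g$ is smooth, holomorphic in $\omega$ near $\mathcal Q$, and $O(1+|\omega|)$ on $\mathcal Q$.

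Let $\psi$ and $\varphi$ solve Eq. (1) with $\psi(L)=0$, $\psi'(L)=-1$ and $\varphi(0)=1$, $\varphi'(0)=-b$. The Wronskian, the driven pressure and the Green's function of $-\partial_x^2-V$ are

$$
W=-\psi'(0)-b\psi(0),\qquad p=\frac{b\psi}{W},\qquad G(x,y)=\frac{\varphi(\min(x,y))\,\psi(\max(x,y))}{W}. \tag{4}
$$

We call a profile $C$ *mechanically stable* if, on $\mathcal Q$, $Z$ is bounded away from zero and $W$ has no zero.

The incoming noise has a continuous spectrum $S>0$ on a compact band $I\subset(0,\infty)$, whose interior contains all resonant frequencies. The feedback rule of Ref. [4] is

$$
\tau\,\partial_tC(x)=1-\frac{E(x)}{h_0(x)^2},\qquad E(x)=\int_I S(\omega)\,|h(x,\omega)|^2\,d\omega, \tag{5}
$$

where $h_0$ is the set point. As in that work, the average over noise is taken at fixed $C$.

Throughout, $\|\cdot\|$ is the $L^\infty$ norm, and statements about measurable profiles hold almost everywhere. The letters $c$ and $K$ denote positive constants that may change from line to line.

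### Passive coupling makes the feedback monotone

Take the derivative kernel $g=-i\omega$, so that the net friction is $\Gamma(x)=\xi-C(x)$. Integrating Eq. (1) twice gives

$$
(\mathcal Z+i\omega\Gamma)h=F, \tag{6}
$$

where $F=\beta\,(L-x)$, $\beta=(1/b-L)^{-1}$, and

$$
\mathcal Zh=(\omega_p^2-\omega^2)h-\kappa\omega^2\int_0^L\big[L-\max(x,y)+\beta(L-x)(L-y)\big]h(y)\,dy .
$$

For $\omega>0$ we have $\operatorname{Im}\beta<0$. Hence $\mathcal Z$ is *passive*: $\operatorname{Im}\int\bar h\,\mathcal Zh\,dx\ge0$ for all $h$.

Raising the friction at one place may well raise the amplitude at another. But such effects cannot win on average.

**Lemma 1.** *Let $\mathcal Z$ be any passive linear operator and let $\omega>0$. If $h_1,h_2$ solve Eq. (6) with the same $F$ and with frictions $\Gamma_1,\Gamma_2$, then*

$$
\int(\Gamma_1-\Gamma_2)\big(|h_1|^2-|h_2|^2\big)\,dx\le-\int(\Gamma_1+\Gamma_2)\,|h_1-h_2|^2\,dx. \tag{7}
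$$

*Proof.* Subtract the two equations, multiply by $\overline{h_1-h_2}$, integrate, and take imaginary parts. Passivity gives
$$\operatorname{Re}\int\overline{(h_1-h_2)}\,(\Gamma_1h_1-\Gamma_2h_2)\,dx\le0.$$
Now insert $2(\Gamma_1h_1-\Gamma_2h_2)=(\Gamma_1+\Gamma_2)(h_1-h_2)+(\Gamma_1-\Gamma_2)(h_1+h_2)$. ∎

Thus $-E$ is a monotone operator in Minty's sense [7] on positive friction profiles. The distance $\int h_0^2(\Gamma_1-\Gamma_2)^2dx$ between two solutions of Eq. (5) cannot increase while both frictions are positive. This conclusion uses only passivity, so it also holds with a three-dimensional fluid, lateral coupling, rough stiffness or discrete segments.

### Global self-tuning with the derivative kernel

In the model of Eqs. (1)–(3) the friction never reaches zero, and the distance decays exponentially.

**Theorem 1.** *Let $g=-i\omega$. Let $h_0^2=A\,H(x)$, where $A>0$ and $H(x)/(L-x)^2$ is measurable and lies between two positive constants. Start Eq. (5) from any bounded friction profile with positive infimum.*

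*The solution exists and is mechanically stable for all time. It converges exponentially in $\|\cdot\|$ to a profile $\Gamma_A$ that does not depend on the initial state. For large $A$,*

$$
\big|\log\big(A\,\Gamma_A(x)\big)\big|\le K\sqrt{\log A}\qquad\text{uniformly in }x. \tag{8}
$$

The proof is in Appendix B. For $\xi>0$, the passive cochlea is an allowed initial state, and its mean-square displacement is an allowed $H$. The theorem therefore covers set points that are multiples of the passive response, as used in Ref. [4]. By Eq. (8), every segment ends at distance $A^{-1+o(1)}$ from its bifurcation.

### The echo of a critical cochlea

Real hair cells cannot take an instantaneous derivative, so we now allow any $g$. Fix a friction $\bar\xi\ge0$ and a smooth critical profile $C_*$, with impedance $Z_*$. We make two assumptions.

**(H1) A line of simple resonances.** The only zero of $Z_*(x,\cdot)$ in $\mathcal Q$ is a simple real zero $\Omega(x)>0$, with $\Omega'<0$. For real $\omega\ge\Omega(x)$ we have $\operatorname{Re}Z_*\le0$. Reducing the activity damps the resonance, meaning that

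$$
n(x):=\frac{g}{\partial_\omega Z_*}\bigg|_{\omega=\Omega(x)}=i\,|n|\,e^{-i\theta(x)}\neq0,\qquad|\theta|<\frac\pi2 . \tag{9}
$$

**(H2) No undamped collective mode.** The Wronskian of the critical cochlea, continued to the real axis from below, has no zero in $\mathcal Q$.

The second assumption expresses the requirement identified in Ref. [4]. A zero with $\operatorname{Im}\omega<0$ would persist for all nearby profiles and make them mechanically unstable.

A wave of frequency $\Omega(x)$ is absorbed in a critical layer at $x$ [8]. We show in Appendix C that $G$ remains finite there. We define the *echo* $R$ and the *loop gain* $\mathcal M$ by

$$
R(x)=-1-2\pi i\,\frac{\kappa\omega^2\,G(x,x)}{\partial_xZ_*}\bigg|_{\omega=\Omega(x)-i0},\qquad
\mathcal M=\max_{0\le x\le L}\frac{\operatorname{Re}\big[R(x)e^{-i\theta(x)}\big]}{\cos\theta(x)}. \tag{10}
$$

The echo is continuous and equals $-1$ at both ends. It plays the role of a reflection coefficient of the rest of the cochlea, seen from the layer.

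### A sharp threshold for general kernels

By Eq. (9) and the implicit function theorem, $C_*$ and $\Omega$ continue smoothly to frictions $\xi$ near $\bar\xi$. Let $u>0$ be any smooth function of $x$ and $\xi$, and write

$$
C=C_*-\epsilon\,u\,(1+v). \tag{11}
$$

Here $\epsilon>0$ is the distance from criticality and $v(x)$ is the relative error in that distance. Let $E_\epsilon$ be the mean-square displacement at $v=0$. Then $v=0$ is an equilibrium when $h_0^2=E_\epsilon$.

We measure time in units of $\epsilon\tau$. The phrase *near criticality* means that $\epsilon$ and $|\xi-\bar\xi|$ are sufficiently small. A mechanism that avoids fine-tuning should tolerate relative errors that do not shrink with $\epsilon$. The next theorem says when Eq. (5) does so.

**Theorem 2.** *Assume (H1) and (H2). There is $r_0>0$ such that, near criticality, every profile with $\|v\|\le r_0$ is mechanically stable. Moreover, the following hold with positive constants $r,c,K$ that do not depend on $\epsilon$ or $\xi$.*

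*(a) Suppose $\mathcal M<2e-1$. Near criticality, every set point with $j:=\|h_0^2/E_\epsilon-1\|\le r$ has an equilibrium $v_*$ with $\|v_*\|\le Kj$. Every solution with $\|v(0)\|\le r$ satisfies*
$$\|v(t)-v_*\|\le Ke^{-ct}\|v(0)-v_*\|.$$

*(b) Suppose $\mathcal M>2e-1$ and $h_0^2=E_\epsilon$. Fix any sufficiently small $\eta>0$. Near criticality (how near depends on $\eta$):*

- *(i) some solution with $\|v(0)\|\le\eta$ reaches $\|v\|\ge r$;*
- *(ii) if the adaptation rate $1/\tau$ is multiplied by $1+\eta$ on a suitable interval of length $O(\epsilon)$, the linearization at $v=0$ has an eigenvalue with positive real part.*

The proof occupies Appendices C–E, but the origin of the constant is simple. The resonance at $x$ occupies a length $\ell=2\epsilon u\operatorname{Im}n/|\Omega'|$. We prove that, to first order in $v$ and as $\epsilon\to0$,

$$
\frac{\delta E(x)}{E(x)}=-v(x)-\frac1\pi\int\operatorname{Re}\!\left[\frac{\Lambda(x)}{(y-i)^2}\right]v(x+\ell y)\,dy,\qquad
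\Lambda=\frac{(1+R)\,e^{-i\theta}}{2\cos\theta}. \tag{12}
$$

The first term is the response of an isolated oscillator. The second comes from its neighbours, and its weight is independent of $\epsilon$. A ripple of wavenumber $q/\ell>0$ therefore has local growth rate

$$
\sigma=\frac{-1+\Lambda\,q\,e^{-q}}{u}. \tag{13}
$$

The largest value of $qe^{-q}$ is $1/e$, and $\max_x\operatorname{Re}\Lambda=(1+\mathcal M)/2$. So some ripple grows locally exactly when $\mathcal M>2e-1$. The fastest one has wavelength $2\pi\ell$.

### A universal phase limit at weak damping

The BM is underdamped, which makes $\bar\xi=0$ the natural case to examine. There $C_*=0$ and $\Omega=\omega_p$. The echo no longer depends on the kernel, and $\theta$ is the phase lag of the hair cell force behind the velocity at resonance. Define

$$
\theta_c=\arccos\frac1{2e-1}\approx76.97^\circ,\qquad\tan\theta_c=2\sqrt{e(e-1)}\approx4.32. \tag{14}
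$$

**Theorem 3.** *Let $\bar\xi=0$ and $\operatorname{Im}g(x,\omega_p(x))<0$ for all $x$. Then (H1) and (H2) hold, and $|R|\le1$.*

*(a) If $|\theta(x)|<\theta_c$ for all $x$, then $\mathcal M<2e-1$.*

*(b) Let $\theta$ be constant, with $|\theta|>\theta_c$, and let $\omega_p(0)\ne\omega_{\rm ow}$. Suppose that, at $\xi=\xi_{\rm ow}=0$ and for some $x<L$, the undriven wave of frequency $\omega_p(x)$ obeying the basal boundary condition has at least three nodes in $(0,x)$. Then $\mathcal M>2e-1$ for all sufficiently small $\xi_{\rm ow}>0$.*

The proof is in Appendix F, where we also verify the node condition for the human parameters of Ref. [4].

For small $\xi>0$, the profile $fC_*$ has the form of Eq. (11) with $u=C_*/\xi$ and $\epsilon=(1-f)\xi$. Once $\xi$ is small enough, Theorem 2 therefore applies to all $0\le f<1$ at the same time. In case (a), each such profile lies in the basin of the profile whose $1-f$ is smaller by a fixed percentage. Raising the set point in steps then carries the passive cochlea arbitrarily close to criticality, with the same relative tolerance at every step.

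### Three families of response kernels

The kernels of Ref. [4] have rates $\alpha_j\omega_p(x)$, so their phase at resonance is constant along the BM. We choose their overall sign so that activity reduces friction, and work in the limit of Theorem 3.

**Single exponential kernel.** At resonance $g\propto1/(\alpha+i)$, so $|\tan\theta|=\alpha$. The threshold is $\alpha\approx4.32$.

**Approximate derivative kernel.** Here $g\propto i/[(\alpha_1+i)(\alpha_2+i)]$, so
$$|\tan\theta|=\frac{\alpha_1+\alpha_2}{|\alpha_1\alpha_2-1|}.$$
Uniform stability fails near $\alpha_1\alpha_2=1$. This curve borders the narrow region in which Ref. [4] found stable extended modes at full cancellation.

**Zero-derivative kernel.** Here $g\propto1+1/[(\alpha_1+i)(\alpha_2+i)]$. Ref. [4] found stable extended modes throughout $\alpha_1\alpha_2\gtrsim1$. For $\alpha_1\alpha_2\ge1$,
$$|\tan\theta|=\alpha_1+\alpha_2+\frac{\alpha_1\alpha_2(\alpha_1\alpha_2-1)}{\alpha_1+\alpha_2}.$$
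Only a bounded part of this region survives, since $\alpha_1+\alpha_2$ cannot exceed $\tan\theta_c$. The choice $(1,2)$, used for the self-tuning simulation of Ref. [4], has $|\theta|=74.7^\circ$ and lies just inside the limit. The choice $(1,3)$ has $|\theta|=79.7^\circ$ and lies outside.

## Discussion

In the continuum model, local feedback succeeds although neighbouring segments remain strongly coupled. For a force in phase with velocity, passivity prevents the controllers from working against each other. A force with a reactive part also moves each resonance as it damps it, and the controllers then disturb their neighbours in a way that passivity does not restrain. The quantity $\tan\theta$ is analogous to the linewidth enhancement factor of a semiconductor laser [9].

This gives a constraint on hair cells separate from the stability of extended modes. That condition concerns the kernel below resonance, while the phase limit concerns the kernel at resonance. The instability also differs from the standing-wave mechanism of spontaneous otoacoustic emissions [10], although both involve reflection at the base. Here all mechanical oscillations decay, and it is the activity profile that develops ripples.

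Our results have limits. For general kernels the stability is local, and global convergence is proved only for the derivative kernel. We do not treat $\mathcal M=2e-1$, or follow the ripples after they become large. Part (b)(i) of Theorem 2 alone could describe transient growth of a non-normal operator [11]. Part (b)(ii) shows that an arbitrarily small inhomogeneity produces a true growing eigenmode.

The angle $\theta_c$ is a limiting value. At given $\xi$ and $\xi_{\rm ow}$ one should use Eq. (10), which we have not evaluated numerically. As a rough estimate for the parameters of Ref. [4], a thin critical layer requires a quality factor above about 250, while ripples longer than $20\,\mu$m require one below about 2000. Finite linewidth and cell size may therefore shift the threshold in a real ear, as may nonlinearity and short-wave fluid motion.

# Appendices

Appendix A collects two elementary bounds. Appendix B proves Theorem 1, Appendices C–E prove Theorem 2, and Appendix F proves Theorem 3.

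## Appendix A. Two bounds on the pressure

**Beyond resonance.** Wherever $\psi\ne0$ we have $|\psi|''\ge-(\operatorname{Re}V)|\psi|$. If $\operatorname{Re}V\le0$ on $(x,L]$, then $|\psi|$ is convex there and has slope $-1$ at $L$. Hence

$$
|\psi(x)|\ge L-x. \tag{A1}
$$

**Passive membranes.** Suppose $\operatorname{Im}V\le0$ and $\operatorname{Im}b<0$. Then $(\operatorname{Im}\bar\psi\psi')'=-(\operatorname{Im}V)|\psi|^2\ge0$, so $\operatorname{Im}\bar\psi\psi'\le0$ at $x=0$. Taking the imaginary part of $\bar\psi(0)W$ gives

$$
|W|\ge|\operatorname{Im}b|\,|\psi(0)|. \tag{A2}
$$

Since $\psi'(0)=-W-b\psi(0)$, it follows that $W\neq0$.

This applies to $Z=\omega_p^2-\omega^2+i\omega\Gamma$ with $\Gamma\ge0$, at every $\omega\in\mathcal Q$ with $\operatorname{Re}\omega>0$ at which $Z$ is bounded away from zero. Indeed, $\kappa/V=\omega_p^2/\omega^2-1+i\Gamma/\omega$ has nonnegative imaginary part, and likewise $\operatorname{Im}(1/b)>0$. On the imaginary axis, $V\le0$ and $b\le0$, so $W\ge1$. Every bounded $\Gamma$ with positive infimum is therefore mechanically stable.

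## Appendix B. Proof of global convergence

**Bounds on the amplitude.** Suppose $\Gamma\ge m>0$ and $\omega\in I$. Then $|Z|$ is comparable to $|\omega-\omega_p(x)|+\Gamma(x)$, so
$$\int|V|\,dx\le N:=K\log(2+1/m).$$
The quantity $Y=\sqrt N|\psi|+|\psi'|$ obeys $|Y'|\le(\sqrt N+|V|/\sqrt N)Y$. It therefore varies along the BM by at most a factor

$$B(m)=\exp\!\big(K\sqrt{\log(2+1/m)}\big).$$

Enlarging $K$ and using Eq. (A2), we get $|\psi(x)|\le B(m)(L-x)$ and $B(m)^{-1}\le|W|\le B(m)$. For $\omega\ge\omega_p(x)$, Eq. (A1) also applies.

For an upper bound on $E$ we integrate over $I$. For a lower bound we integrate over $0\le\omega-\omega_p(x)\le c\min(1,\Gamma(x))$. After enlarging $K$ again,

$$
\frac{1}{B(m)\,[\Gamma(x)+\Gamma(x)^2]}\le\frac{E(x)}{(L-x)^2}\le\frac{B(m)}{\Gamma(x)}. \tag{B1}
$$

**An invariant set.** The feedback reads $\tau\partial_t\Gamma=E/h_0^2-1$. Both $W$ and $\psi/(L-x)\in L^\infty$ are locally Lipschitz functions of $V\in L^1$. So this is a locally Lipschitz differential equation on the profiles in $L^\infty$ with positive infimum.

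Since $mB(m)\to0$ as $m\to0$, we can choose $m$ with $2m\le\inf\Gamma|_{t=0}$ and with the following property: whenever $\Gamma\ge m$ everywhere, $\partial_t\Gamma>0$ at all points where $\Gamma\le2m$. The upper bound in Eq. (B1) then gives $M\ge\sup\Gamma|_{t=0}$ such that $\partial_t\Gamma<0$ wherever $\Gamma\ge M$. The set $\mathcal K=\{2m\le\Gamma\le M\}$ is invariant, and the solution exists for all time.

**Contraction.** Take two solutions in $\mathcal K$. By Eq. (6),
$$i\omega(\Gamma_1-\Gamma_2)h_2=-(\mathcal Z+i\omega\Gamma_1)(h_1-h_2).$$
The operator on the right is bounded on $L^2$, uniformly for $\omega\in I$. Also $E_2\ge c\,h_0^2$ by Eq. (B1). Hence
$$\int h_0^2(\Gamma_1-\Gamma_2)^2dx\le K\int_IS\int|h_1-h_2|^2\,dx\,d\omega .$$
Integrating Lemma 1 against $S$ now gives

$$
\frac\tau2\frac d{dt}\int h_0^2(\Gamma_1-\Gamma_2)^2dx=\int(\Gamma_1-\Gamma_2)(E_1-E_2)\,dx\le-c\int h_0^2(\Gamma_1-\Gamma_2)^2dx .
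$$

The set $\mathcal K$ is complete in this norm. The time-$t$ maps are commuting contractions, so they share a unique fixed point $\Gamma_A$. Any two initial profiles lie in a common $\mathcal K$, so $\Gamma_A$ does not depend on the initial state.

**Uniform convergence.** Since $\Gamma$ is bounded, it also converges exponentially in $L^1$. Hence $|p|^2/h_0^2$ converges exponentially, uniformly in $x$ and $\omega$. Let $U_x(\Gamma)$ be $E(x)/h_0(x)^2$ computed with the limiting pressure and with local friction $\Gamma$. Then
$$\tau\partial_t\Gamma(x)=U_x(\Gamma(x))-1+O(e^{-ct}).$$
We have $U_x(\Gamma_A(x))=1$ and $U_x'\le-c$ on $[2m,M]$, uniformly in $x$. Exponential convergence in $\|\cdot\|$ follows.

**Distance from criticality.** Put $m=\inf\Gamma_A$. With $E=AH$, Eq. (B1) gives
$$A\Gamma_A\le KB(m),\qquad A(m+m^2)\ge c/B(m).$$
For large $A$, the first inequality forces $m<1$. The second then forces $\log(1/m)\le2\log A$. Thus $\log B(m)\le K\sqrt{\log A}$, and the two inequalities give Eq. (8). ∎

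## Appendix C. The Green's function near criticality

In Appendices C–E, limits are taken as $(\xi,\epsilon)\to(\bar\xi,0)$, and constants are uniform in this limit. As $|\omega|\to\infty$ in $\mathcal Q$, we have $V\to-\kappa$ and $b\to-\mu$ uniformly for bounded $C$, so $W$ has a positive limit. We may therefore restrict $\omega$ to a compact part of $\mathcal Q$.

Take $v=0$, and allow $\epsilon=0$ for now. By (H1),

$$
Z=(\zeta(x)-\omega)\,D(x,\omega),\qquad\zeta=\Omega+\epsilon un+O(\epsilon^2),
$$

where $\zeta$ and $D$ are smooth in all variables and $D$ has no zero. In particular,

$$
|Z|\ge c\,\big(\epsilon+|\Omega(x)-\omega|\big). \tag{C1}
$$

**Removing the singularity.** We use the quasi-derivative method for singular potentials [12]. Set

$$
a=\frac{\kappa\omega^2}{D\zeta'},\qquad l=\log(\zeta-\omega),\qquad w(x)=a\,l-\int_0^xa'\,l\,dy,
$$

with $0\le\operatorname{Im}l\le\pi$. Then $w'=V$. With $\hat p=p'+wp$, Eq. (1) becomes

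$$
p'=\hat p-wp,\qquad\hat p'=w\hat p-w^2p. \tag{C2}
$$

By Eq. (C1), $l$ is bounded in $L^4(0,L)$. It also converges almost everywhere when the parameters converge. So $w\in L^2$ depends continuously on $(\omega,\xi,\epsilon)$, including at $\epsilon=0$ and real $\omega$.

The coefficients of Eq. (C2) are therefore continuous in $L^1$, and its fundamental matrix is jointly continuous in $x$ and the parameters. The function $\psi/(L-x)$ is jointly continuous as well. Indeed, $\psi=-\int_x^L(\hat\psi-w\psi)\,dy$, where $\hat\psi\to-1$ and $\int_x^L|w|\to0$ uniformly as $x\to L$. By (H1) and Eq. (A1), at criticality

$$
|\psi(x)|/(L-x)\ge1\qquad\text{when }\omega=\Omega(x). \tag{C3}
$$

**The base.** We have
$$W=[w(0)-b]\psi(0)-\hat\psi(0),\qquad\hat\varphi(0)=w(0)-b.$$
The value $w(0)=a(0)l(0)$ is continuous, except that it diverges at $\epsilon=0$, $\omega=\Omega(0)$. There $\psi(0)\ne0$ by Eq. (C3), so $W\sim a(0)l(0)\psi(0)$. Together with (H2), this gives

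$$
c\,(1+|l(0)|)\le|W|\le K\,(1+|l(0)|). \tag{C4}
$$

The initial data of $\varphi/W$ for Eq. (C2) are continuous everywhere, with limit $(0,1/\psi(0))$ at the exceptional point. Hence $G$ is jointly continuous, and

$$
|G(x,y)|\le K(L-x). \tag{C5}
$$

At criticality and $\omega=\Omega(x)$, we have $a=\kappa\omega^2/\partial_xZ_*$, so $R=-1-2\pi i\,a\,G(x,x)$. This value of $G(x,x)$ vanishes at $x=0$ and at $x=L$. Thus $\Lambda$ is continuous, and $\Lambda(0)=\Lambda(L)=0$.

## Appendix D. Response of the amplitude to the activity

Let $\mathcal E(v)=E/E_\epsilon$. Let $T$ be the operator on the right of Eq. (12), with $v$ extended by zero outside $[0,L]$.

**Lemma 2.** *On a ball $\|v\|\le r_0$ of fixed radius, the profiles of Eq. (11) are mechanically stable, and $\mathcal E$ has uniformly bounded first and second derivatives. Its derivative at $0$ is $T+o(1)$ in the operator norm on $L^\infty$.*

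*Proof.* **Uniform bounds.** Unmarked quantities refer to $v=0$. The perturbed impedance is $Z(1+\rho v)$, where $\rho=-\epsilon ug/Z$. By Eq. (C1),

$$
|\rho|\le K,\qquad\int_0^L|V\rho|\,dy\le K. \tag{D1}
$$

The perturbed pressure is $b\psi_v/W$, where

$$
\psi_v(x)=\psi(x)-\int_0^LG(x,y)\,\frac{V\rho v}{1+\rho v}(y)\,\psi_v(y)\,dy. \tag{D2}
$$

By Eqs. (C5) and (D1), the integral operator has norm at most $K\|v\|$ for the norm $\sup|\psi_v|/(L-x)$. For small $\|v\|$ the homogeneous equation has no nonzero solution, which proves mechanical stability. The Neumann series also shows that
$$\chi_v=\frac{\psi_v}{(L-x)(1+\rho v)}$$
is uniformly bounded and analytic in $v$ on a complex ball. Now

$$
\mathcal E(v)(x)=\frac{\int|\chi_v(x,\omega)|^2\,dP_x}{\int|\chi_0(x,\omega)|^2\,dP_x}, \tag{D3}
$$

where $P_x$ is the probability measure on $I$ proportional to $S|b|^2|W|^{-2}|Z|^{-2}d\omega$.

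**The limiting line shape.** To prove uniformity in $x$, we let $x$ vary along an arbitrary convergent sequence as the limit is taken. Put $\gamma=\operatorname{Im}\zeta(x)$ and $\omega=\operatorname{Re}\zeta(x)+\gamma s$. We claim that $P_x$ tends to $ds/[\pi(1+s^2)]$ in total variation.

The density of $P_x$ is proportional to $(1+s^2)^{-1}$ times the factor $S|b|^2|D|^{-2}|W|^{-2}$. Normalize this factor to equal $1$ at $s=0$. Since $|\zeta(0)-\omega|\ge c\epsilon$, the value $l(0)$ changes by at most $K\log(2+|s|)$ between $0$ and $s$. By Eq. (C4), the factor is at most $K\log^2(2+|s|)$.

For fixed $s$ the factor tends to $1$. If $x$ has a positive limit, this follows from continuity. If $x\to0$, it follows from $W\sim a(0)l(0)\psi(0)$ and $|l(0)|\to\infty$. Dominated convergence proves the claim.

By Eq. (C3), the denominator in Eq. (D3) is at least $1-o(1)$. Cauchy's estimates for $\chi_v$ now bound the derivatives of $\mathcal E$.

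**The derivative.** The term of $\chi_v$ linear in $v$ is

$$
-\chi_0\,\rho\,v(x)-\frac1{L-x}\int_0^LG(x,y)\,(V\rho\,v\,\psi)(y)\,dy. \tag{D4}
$$

It is bounded by $K\|v\|$ for all $s$, so it suffices to find its limit at fixed $s$.

Put $y=x+\gamma t/|\Omega'(x)|$. Then $(\zeta(y)-\omega)/\gamma\to i-s-t$. Since $n=-g/D$ at resonance,

$$
\rho(y)\to\frac{\tan\theta+i}{i-s-t},\qquad V\rho\,dy\to-\frac{a\,(\tan\theta+i)}{(t+s-i)^2}\,dt .
$$

By Eq. (C1), the second density is dominated by a multiple of $(1+t^2)^{-1}$ at fixed $s$. The convergence is therefore in $L^1(dt)$ over the range of integration, and is uniform over $\|v\|\le1$.

We have $\Lambda=-\pi a\,G(x,x)(\tan\theta+i)$. Up to $o(1)\|v\|$, Eq. (D4) is thus $\chi_0$ times

$$
\frac{\tan\theta+i}{s-i}\,v(x)-\frac\Lambda\pi\int\frac{v(y)\,dt}{(t+s-i)^2}.
$$

Both kernels are bounded and holomorphic in the lower half of the $s$-plane, so averaging them against $ds/[\pi(1+s^2)]$ evaluates them at $s=-i$. Taking twice the real part and rescaling $t$ by $2$ gives Eq. (12). ∎

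## Appendix E. Proof of the threshold

In rescaled time the feedback is $u\,\partial_tv=\mathcal E(v)E_\epsilon/h_0^2-1$. For $h_0^2=E_\epsilon$, its linearization is $\mathcal L=u^{-1}T+o(1)$.

**Freezing the coefficients.** Let $\mathcal W$ be the convolution algebra of measures on $\mathbb R$ that consist of a multiple of the Dirac mass at $0$ plus an integrable density. By Wiener's lemma, the spectrum of such a measure is the closure of the range of its Fourier transform.

Consider continuous maps $\mathsf B:[0,L]\to\mathcal W$ whose density vanishes at $x=0$ and $x=L$. They form a Banach algebra. Define
$$[\mathsf B]v(x)=\int v(x+\epsilon y)\,\mathsf B_x(dy).$$
Then $\|[\mathsf B]\|\le\|\mathsf B\|$. Setting $\mathsf B'=0$ outside $[0,L]$, we also have

$$
\big\|[\mathsf B][\mathsf B']-[\mathsf B\mathsf B']\big\|\le\sup_x\int\|\mathsf B'_{x+\epsilon y}-\mathsf B'_x\|\;|\mathsf B_x|(dy)\to0. \tag{E1}
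$$

Away from the ends, the limit follows from uniform continuity and dominated convergence. Near the ends it holds because the density of $\mathsf B_x$ is small there.

By Lemma 2, $\mathcal L=[\mathsf S]+o(1)$ for a fixed element $\mathsf S$ of this algebra. For $k>0$, the transform $\sigma_x(k)=\int e^{iky}\,\mathsf S_x(dy)$ is given by Eq. (13) with $q=k\ell/\epsilon$, and $\sigma_x(-k)=\overline{\sigma_x(k)}$. Let
$$\lambda=\max_{x,k}\operatorname{Re}\sigma_x(k).$$
This number has the sign of $\mathcal M-(2e-1)$.

Eq. (E1) and the exponential series give $e^{t\mathcal L}=[e^{t\mathsf S}]+o(1)$ for bounded $t$. The spectral radius of $e^{\mathsf S}$ is $e^\lambda$. So for any $\lambda'>\lambda$ there is $t_0$ with $\|e^{t_0\mathsf S}\|<e^{\lambda't_0}$. Near criticality the same inequality holds for $e^{t_0\mathcal L}$, and iteration gives

$$
\|e^{t\mathcal L}\|\le Ke^{\lambda't}\qquad\text{for all }t\ge0. \tag{E2}
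$$

**Part (a).** Choose $\lambda<\lambda'<0$. In the uniformly equivalent norm $\sup_{t\ge0}e^{-\lambda't}\|e^{t\mathcal L}v\|$, the linear flow contracts at rate $|\lambda'|$. By Lemma 2, the rest of the vector field has size $O(j)$ at $v=0$ and Lipschitz constant $O(j+\|v\|)$. For small $j$, a ball of fixed radius is therefore invariant, and the flow contracts on it at rate $|\lambda'|/2$. A ball of radius $Kj$ is also invariant, so it contains the fixed point.

**Part (b)(i).** We use the bootstrap argument of Ref. [13]. Let $(x_0,k_0)$ attain $\lambda>0$, with $k_0>0$. The point $x_0$ is interior, since $\Lambda$ vanishes at the ends. Put $v_0=\cos(k_0(x-x_0)/\epsilon)$. For bounded $t$,
$$e^{t\mathcal L}v_0=\operatorname{Re}\big[e^{t\sigma_x(k_0)}e^{ik_0(x-x_0)/\epsilon}\big]+o(1),$$
and the norm of this function is $e^{\lambda t}+o(1)$.

Start from $v(0)=\eta v_0$, and define $t_1$ by $\eta e^{\lambda t_1}=2r$. As long as $\|v(t)\|\le2\eta e^{\lambda t}$, Duhamel's formula and Eq. (E2) with $\lambda'=3\lambda/2$ give
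$$\|v(t)-\eta e^{t\mathcal L}v_0\|\le K\eta^2e^{2\lambda t}.$$
Fix $r$ with $8Kr\le1$ and $4r<r_0$. Up to time $t_1$ the right side is at most $\eta e^{\lambda t}/4$. The assumed bound therefore persists, and $\|v(t_1)\|\ge r$ near criticality.

**Part (b)(ii).** We use the operator form of Rouché's theorem [14]: an isolated point of non-invertibility of a holomorphic Fredholm family persists under holomorphic perturbations that are uniformly small near it.

Speed up the adaptation on $J=\{|x-x_0|<\epsilon d\}$. The linearization becomes $(1+\eta\mathbf 1_J)\mathcal L$. By Eq. (E1), $(z-\mathcal L)^{-1}=[(z-\mathsf S)^{-1}]+o(1)$, locally uniformly in $\operatorname{Re}z>\lambda$. Such a $z$ is an eigenvalue exactly when $1-\eta\mathbf 1_J\mathcal L(z-\mathcal L)^{-1}$ has a null vector in $L^\infty(J)$.

Write $\sigma=\sigma_{x_0}$, and use the same letter for its Fourier multiplier. After rescaling $J$ to $(-d,d)$, the last operator converges in norm to

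$$
\mathcal B(z)=1-\eta\,\mathbf 1_{(-d,d)}\,\frac{\sigma}{z-\sigma}\,\mathbf 1_{(-d,d)} .
$$

This is a nonzero multiple of the identity plus a truncated convolution with an integrable kernel. It is thus Fredholm of index zero on both $L^\infty$ and $L^2$. Its null space is the same in both, as one sees by splitting the kernel into a bounded part and a part small in $L^1$. It is invertible for large $z$, so its singular points are isolated. By Rouché's theorem, it suffices to find $d$ and $z$, with $\operatorname{Re}z>\lambda$, for which $\mathcal B(z)$ is singular on $L^2$.

Let $\sigma_0=\sigma(k_0)$. If $\sigma_0$ is real, then $\sigma$ is self-adjoint. Put $m=1+\eta\mathbf 1_{(-d,d)}$. For large $d$, a wave packet of wavenumber $k_0$ inside $(-d,d)$ shows that $m^{1/2}\sigma m^{1/2}$ has a spectral point $z>\lambda$. Then $\mathcal B(z)$ is singular.

If $\sigma_0$ is not real, then $\sigma$ takes this value only at $k_0$, and $\operatorname{Re}\sigma\le\operatorname{Re}\sigma_0$ everywhere. Near $k_0$,
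$$\sigma(k)=\sigma_0-\Delta\,(k-k_0)^2+O(|k-k_0|^3),\qquad\operatorname{Re}\Delta>0.$$
Put $d=d_1/\sqrt\eta$, $k=k_0+\sqrt\eta\,k_1$ and $z=\sigma_0+\eta z_1$. For $z_1$ in a compact subset of $\operatorname{Re}z_1>0$,
$$|z-\sigma(k)|\ge c\,\big[\eta+\min\big(1,(k-k_0)^2\big)\big].$$
Hence $\eta\sigma/(z-\sigma)\to\sigma_0/(z_1+\Delta k_1^2)$ uniformly in $k_1$ as $\eta\to0$. Up to a unitary transformation, $\mathcal B$ converges in norm to
$$1-\sigma_0\,\mathbf 1_{(-d_1,d_1)}\,(z_1-\Delta\partial^2)^{-1}\,\mathbf 1_{(-d_1,d_1)} .$$

This operator is singular at the eigenvalues of the square well $\Delta\partial^2+\sigma_0\mathbf 1_{(-d_1,d_1)}$. Matching $\cos(sy/d_1)$ inside the well to a decaying exponential outside gives
$$z_1=\sigma_0-\frac{\Delta s^2}{d_1^2},\qquad\cot s=\frac{s}{d_1\sqrt{z_1/\Delta}} .$$
For large $d_1$ there is a root $s$ near $\pi/2$, and it has $\operatorname{Re}z_1>0$. Fix such a $d_1$. Rouché's theorem then gives the required singular point of $\mathcal B$ for every small $\eta$. ∎

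## Appendix F. The echo of the frictionless cochlea

At $\bar\xi=0$ we have $Z_*=\omega_p^2-\omega^2$ and $n=-g/(2\omega_p)$, so (H1) holds. Appendix A shows that $W\ne0$ for $\operatorname{Im}\omega<0$ and at $\omega=0$. By continuity, Eq. (A2) extends to real $\omega>0$ other than $\Omega(0)$, where $W$ is infinite. A real zero of $W$ would then force $\psi(0)=\hat\psi(0)=0$, which is impossible. This proves (H2).

**Modulus of the echo.** Fix $0<x<L$ and $\omega=\omega_p(x)$. The function $a$ is real and negative. The primitive $w$ is real on $[0,x)$, and on $(x,L]$ it has constant imaginary part $\pi a(x)$. On $[x,L)$ the solution $\psi$ is real and positive. Hence $-\hat\psi(x)/\psi(x)=X+i\pi|a|$ for some real $X$.

Let $\Phi=Z_{\rm ow}\varphi$. It has initial data $\Phi(0)=Z_{\rm ow}$ and $\Phi'(0)=-\mu\omega^2$, so it is defined also for $\xi_{\rm ow}=0$. Evaluating the Wronskian at $x$ gives

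$$
R(x)=-\frac{\hat\Phi+(X-i\pi|a|)\,\Phi}{\hat\Phi+(X+i\pi|a|)\,\Phi}. \tag{F1}
$$

The squared modulus of the denominator exceeds that of the numerator by $4\pi|a|\operatorname{Im}(\bar\Phi\hat\Phi)$. The flux $\operatorname{Im}(\bar\Phi\hat\Phi)$ is constant on $[0,x]$ and equals $\mu\xi_{\rm ow}\omega^3\ge0$. So $|R|\le1$, and $\mathcal M\le\max_x(1/\cos\theta)$. This proves part (a).

**Phase of the echo.** Now set $\xi_{\rm ow}=0$. Then $(\Phi,\hat\Phi)$ is a nonzero real vector on $[0,x]$, the denominator in Eq. (F1) does not vanish, and $|R|=1$. We show that $R$ covers the unit circle.

For $0\le y\le x$, let $\Theta(y,x)$ be the argument of $\hat\Phi(y)+i\Phi(y)$ at frequency $\omega_p(x)$. At $y=0$ this number is never positive real, because $\Phi(0)=0$ implies $\hat\Phi(0)<0$. We can therefore choose $\Theta$ jointly continuous, with $0<\Theta(0,x)<2\pi$.

At a node of $\Phi$ we have $\Phi'=\hat\Phi$, so $\Theta$ crosses multiples of $\pi$ only upward as $y$ increases. The node condition thus gives $\Theta(x,x)>3\pi$ for some $x$.

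For small $x$, consider
$$\Phi(y)=\Phi(0)+y\,\Phi'(0)-\int_0^y(y-y')\,V(y')\,\Phi(y')\,dy' .$$
Its kernel is uniformly bounded for $y'\le y\le x$. Since $\omega_p(0)\ne\omega_{\rm ow}$, the value $\Phi(0)$ stays away from zero as $x\to0$. There is then no node, and $\Theta(x,x)<2\pi$.

The real-linear map $\hat\Phi+i\Phi\mapsto\hat\Phi+(X+i\pi|a|)\Phi$ fixes the real axis and preserves the upper half-plane. So the argument of the denominator in Eq. (F1) also sweeps through $[2\pi,3\pi]$. The numerator is its complex conjugate, and hence $R$ takes every value of modulus one.

In particular, $R(x_1)=e^{i\theta}$ at some interior point $x_1$. Eq. (F1) is continuous in $\xi_{\rm ow}$ there, so $\mathcal M\to1/\cos\theta$ as $\xi_{\rm ow}\to0$. This proves part (b). ∎

**The node condition for human parameters.** For $\omega_p=\omega_0e^{-kx}$, at frequency $\omega_p(x)$ and for $y<x$,
$$V(y)=\frac{\kappa}{e^{2k(x-y)}-1}>\kappa\,e^{-2k(x-y)} .$$
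The equation with the smaller coefficient is solved by the Bessel function $J_0\big(\sqrt\kappa\,e^{-k(x-y)}/k\big)$. The parameters of Ref. [4] give $\sqrt\kappa/k\approx22.4$ and $kL=4.83$. For $x$ near $L$, the argument of $J_0$ runs from below $1$ to above $22$, and passes seven zeros. By Sturm's comparison theorem, $\Phi$ has at least six nodes.
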